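\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\mm}{mm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Sharp Convergence Threshold for Uncertainty-Guided Soft Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-Difference methods that maximize over noisy estimates tend to overestimate values. Unbiased Soft Q-Learning (UQL) counters this with an ensemble of Q functions, whose disagreement sets the temperature of a soft update. Its convergence theorem is asymptotic, and it assumes that all members update the same entries with the same learning rates. In this paper we determine how far those rates may differ. Let $H=1/(1-\gamma)$ be the horizon, $\kappa$ the correction constant of UQL, and $\theta=\max\{1/\kappa-1,0\}$. Suppose that the members' expected learning rates agree up to a factor $1+\delta$. We prove that UQL converges almost surely whenever $\delta(\delta+\theta)H^{3/2}\le 1/32$, also with separate minibatches, a growing replay buffer and delayed targets. The condition is sharp up to its constant for long horizons: beyond it, UQL can oscillate forever on a deterministic three-action problem. The tolerated mismatch is thus of order $H^{-3/4}$ for $\kappa\ge1$, and of order $H^{-3/2}$ for each fixed $\kappa<1$. We also prove a finite-time bound. For $\kappa\ge1$ and nearly equal expected rates, it has the tight $H^4/\epsilon^2$ order of Q-Learning.
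\end{abstract}

\section{Introduction}

Value-based Reinforcement Learning (RL) improves an estimate of long-term reward by moving it toward targets computed from the estimate itself. In Q-Learning \citep{watkins} the target contains a maximum over actions, which turns estimation noise into positive bias \citep{thrun}. Common remedies use several Q functions \citep{hasselt,lan} or soften the maximum \citep{fox16,asadi}.

Building on \citet{fox19}, \citet{liang} combined the two remedies in Unbiased Soft Q-Learning (UQL). Each member of an ensemble applies a soft maximum to its own Q function. The shared temperature is chosen so that the average target equals the greedy value of the average Q function, and is then divided by a correction constant $\kappa$. Their main theorem states that in a finite Markov Decision Process (MDP) every member converges to $Q^*$ almost surely, provided that all members use one learning rate $\alpha_t(s,a)$. It gives no rate of convergence. Its hypothesis also excludes their own algorithm, in which each member draws a separate minibatch and targets are refreshed only occasionally.

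Other convergence results do not fill this gap. Q-Learning allows unrelated learning rates on different entries \citep{jaakkola,tsitsiklis}, and \citet{lan} extend this to ensembles with nonexpansive targets. The UQL target is not nonexpansive. \citet{jeong} analyze soft Q-Learning at a fixed temperature. \citet{hussing} study two exact soft value iterations coupled by a disagreement-scaled temperature, where no learning rates arise. The general theory of \citet{yu} makes all entries advance at asymptotically equal rates. \citet{antrobius} show that the choice of clock can cause divergence, but in the average-reward setting. Sharp finite-time bounds are available for ordinary Q-Learning \citep{li,peng}; we know of no finite-time bound for UQL.

In this work we measure the mismatch between members by a \emph{skew} $\delta$: their expected learning rates at each state--action pair agree up to a factor $1+\delta$. Rates at different pairs remain unrelated. Writing $H=1/(1-\gamma)$ and $\theta=\max\{1/\kappa-1,0\}$, we make three contributions:
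\begin{itemize}
\item We prove almost sure convergence whenever $\delta(\delta+\theta)H^{3/2}\le1/32$ (Theorem~\ref{thm:as}). The condition does not involve the size of the MDP, the size of the ensemble or the prior policy. The theorem of \citet{liang} is contained in the case $\delta=0$.
\item We show that the condition is sharp up to its constant (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). In particular, UQL does not inherit the fully asynchronous convergence of Q-Learning, for any finite $\kappa$.
\item We give a high-probability finite-time bound under the same condition (Theorem~\ref{thm:finite}).
\end{itemize}

\section{Preliminaries}

The MDP has finite state and action sets $S$ and $A$ and a discount factor $\gamma\in[0,1)$. A pair $x=(s,a)$ has mean reward $r(x)$ and next-state distribution $P_x$, and we write $P_xf=\sum_{s'}P_x(s')f(s')$. The optimal values satisfy $Q^*(x)=r(x)+\gamma P_xV^*$ and $V^*(s)=\max_aQ^*(s,a)$. All norms are maximum norms.

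Fix a prior policy $\pi_0$ with full support. At a given state, the mellowmax \citep{asadi} of $q\in\R^A$ at temperature $w=1/\beta$ is
\begin{equation}\label{eq:mm}
\mm_w(q)=w\log\sum_a\pi_0(a)e^{q(a)/w}=\max_\pi\big\{\pi\cdot q-w\,\mathrm{KL}(\pi\|\pi_0)\big\}.
\end{equation}
With $\mm_0(q)=\max_aq(a)$ and $\mm_\infty(q)=\pi_0\cdot q$, it is jointly continuous on $[0,\infty]\times\R^A$ and lies between $\min_aq(a)$ and $\max_aq(a)$. It is convex in $w$, and strictly decreasing in $w$ unless $q$ is constant.

UQL keeps tables $Q^1,\dots,Q^K$. A bar denotes the average over members. At state $s$ it solves
\begin{equation}\label{eq:root}
G(w^*)=\max_a\bar Q(s,a),\qquad\text{where}\quad G(w)=\frac1K\sum_i\mm_w\big(Q^i(s,\cdot)\big),
\end{equation}
and sets $V^i(s)=\mm_{w^*/\kappa}(Q^i(s,\cdot))$ for a fixed $\kappa\in(0,\infty)$. A root $w^*\in[0,\infty]$ exists because $G(0)\ge\max_a\bar Q(s,a)\ge G(\infty)$. It is unique unless every $Q^i(s,\cdot)$ is constant, in which case all roots give the same values. As in the analysis of \citet{liang}, we take the root to be exact.

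\section{Why Learning Rates Matter}

Two examples show what makes UQL delicate. Both have two members, two actions and a uniform prior.

First, the target is not nonexpansive. If both members hold $(0,-1)$, both values are $0$. Now move each entry by at most one, to $Q^1=(-1,-2)$ and $Q^2=(-1,0)$. The averages tie, so $w^*=\infty$ and $V^1=-3/2$ for every $\kappa$. Disagreement can therefore create error. With equal learning rates the disagreement dies out by itself. With unequal rates, a changing error creates new disagreement, and the two can sustain each other.

Second, small disagreement does not imply a small temperature. The members $(\epsilon,0)$ and $(0,\epsilon)$ have $w^*=\infty$ for every $\epsilon>0$. The last step in the proof of \citet{liang}, which bounds $w^*$ by a multiple of the disagreement, thus fails at ties. Their statement is nevertheless true. We will bound the value lost to softness, and never the temperature.

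\section{Value Estimation with a Shared Temperature}

The following lemma collects what we need about the targets. Part (ii) explains the special role of $\kappa=1$: the average target can fall below the greedy value of $\bar Q$ only if $\kappa<1$.

\begin{lemma}\label{lem:target}
Fix a state $s$ and omit it from the notation.
\begin{enumerate}
\item[(i)] For each $i$ there are a distribution $\pi$ and a number $c\ge0$ such that $V^j\ge\pi\cdot Q^j-c$ for all $j$, with equality for $j=i$. Consequently, $\min_a(Q^i-Q^j)(a)\le V^i-V^j\le\max_a(Q^i-Q^j)(a)$.
\item[(ii)] $\bar V\ge\max_a\bar Q(a)-\theta\max_{i,j}\|Q^i-Q^j\|$.
\item[(iii)] Each $V^i$ is a continuous function of the ensemble.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:target}.\end{proof}

\section{Learning with Unequal Rates in Finite MDPs}

\subsection{Almost Sure Convergence}

Member $i$ updates pair $x$ by
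\begin{equation}\label{eq:update}
Q^i_{t+1}(x)=(1-\alpha^i_t(x))Q^i_t(x)+\alpha^i_t(x)\Big(r^i_t(x)+\gamma V^i_{\tau_t}\big(s^i_t(x)\big)\Big).
\end{equation}
Here $\alpha^i_t(x)\in[0,1]$ is zero if the member does not update $x$. The values $V^i_{\tau_t}$ are computed from a snapshot of the whole ensemble at a time $\tau_t\le t$, where $\tau_t$ is nondecreasing and tends to infinity.

We assume the following sampling model throughout. For a filtration $(\F_t)$, the ensemble $Q_t$ and the time $\tau_t$ are $\F_t$-measurable, and $\alpha^i_t,r^i_t,s^i_t$ are $\F_{t+1}$-measurable. Given $\F_t$ and $\alpha^i_t(x)$, the transition $(r^i_t(x),s^i_t(x))$ has an $\F_t$-measurable law. Almost surely, the second moment of the reward under this law is bounded in $t$, and its mean reward and next-state distribution converge to $r(x)$ and $P_x$. We call the samples \emph{fresh} if this law is always that of the MDP. No independence between members is required.

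Define the expected learning rate $\rho^i_t(x)=\E[\alpha^i_t(x)\mid\F_t]$. The \emph{skew} at time $t$ is at most $\delta\ge0$ if
\[
\rho^i_t(x)\le(1+\delta)\rho^j_t(x)\qquad\text{for all }i,j,x.
\]

\begin{theorem}\label{thm:as}
Suppose that, almost surely, $\sum_t\alpha^i_t(x)=\infty$ and $\sum_t\alpha^i_t(x)^2<\infty$ for all $i$ and $x$, and the skew is at most $\delta$ for all large $t$. If
\begin{equation}\label{eq:cond}
\delta(\delta+\theta)H^{3/2}\le\frac1{32},
\end{equation}
then $Q^i_t\to Q^*$ almost surely for every $i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:as}.\end{proof}

For example, let each member draw its own samples uniformly from a buffer of all past transitions, with a common step size, and count each element of a minibatch as one step. The realized rates differ, but the skew is zero. If every pair is visited infinitely often and rewards have finite variance, the sampling model holds by the strong law of large numbers. The theorem therefore covers the tabular form of Algorithm~1 of \citet{liang}, with an unlimited buffer and an exact root, for every $\kappa$. Positive skew arises when members have their own step sizes or their own sampling weights on pairs.

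\subsection{Error after Finitely Many Updates}

To allow any visiting order, we measure time in \emph{sweeps}. Let $T_0=0$, and let $T_{k+1}$ be the least $T$ such that
\[
\sum_{t<T:\ \tau_t\ge T_k}\rho^i_t(x)\ge1\qquad\text{for all }i,x.
\]
Note that $T_k\ge k$, and that $t\ge T_{k+1}$ implies $\tau_t\ge T_k$. Put
\[
\Lambda=1+H(\theta+2\delta),\qquad \ell=\lceil2H\log(96\Lambda)\rceil .
\]

\begin{theorem}\label{thm:finite}
Let the samples be fresh, with rewards in $[0,1]$ and initial entries in $[0,H]$. Suppose that the skew is always at most $\delta$ and that \eqref{eq:cond} holds. Fix an integer $T\ge1$, $\chi\in(0,1)$ and $\epsilon\in(0,\sqrt H]$. Suppose that every learning rate is at most
\[
\eta=\frac{\epsilon^2}{10^6\Lambda^2H^3L},\qquad\text{where}\quad L=\log\frac{2K|S||A|(T+1)^4}{\chi}.
\]
Let $k=(2\ell+2)\lceil8\log(H/\epsilon)\rceil$. With probability at least $1-\chi$, we have $\|Q^i_t-Q^*\|\le\epsilon$ for all $i$ and all $T_k\le t\le T$.
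\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

Suppose that the step size is $\eta$, that at each step each member samples each pair with conditional probability at least $\mu$, and that snapshots are at most $1/(\mu\eta)$ steps old. A sweep then lasts $O(1/(\mu\eta))$ steps, so accuracy $\epsilon$ is reached after
\[
\widetilde O\Big(\frac{\Lambda^2H^4}{\mu\epsilon^2}\Big)
\]
steps. If $\kappa\ge1$ and $\delta\le1/(6H)$, then \eqref{eq:cond} holds and $\Lambda\le2$. Every member then attains the leading term of the sharp bounds for Q-Learning \citep{li,peng}. The factor $H^4$ cannot be lowered in general, because UQL with $K=1$ is Q-Learning, for which \citet{li} prove a matching lower bound.

\subsection{Oscillation beyond the Threshold}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $\kappa\in(0,\infty)$, $H\ge4$ and $\delta>0$. Put $\delta_0=\min\{\delta,H^{-1/2}\}$ and suppose that
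\begin{equation}\label{eq:bad}
\delta_0(\delta_0+\theta)H^{3/2}\ge10^5 .
\end{equation}
There are a deterministic MDP with three actions and $O(H)$ states, a common initial table, and deterministic rates with $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for all $x$, such that the following holds. If $\lfloor K/2\rfloor$ members use the rates $(1+\delta)\alpha_t(x)$ and the others use $\alpha_t(x)$, with a uniform prior and $\tau_t=t$, then no member converges.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}\label{cor}
Fix $\gamma$, $\kappa$ and $K\ge2$. Let $\delta^*$ be the supremum of the skews for which the hypotheses of Theorem~\ref{thm:as}, other than \eqref{eq:cond}, always imply its conclusion. Put $\Delta=\min\{H^{-3/4},H^{-3/2}/\theta\}$, with $1/0=\infty$. Then $\delta^*\ge\Delta/64$ for all $H$, and $\delta^*\le10^5\Delta$ for $H\ge10^{10}$.
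\end{corollary}
\begin{proof}
We have $1\le\Delta(\Delta+\theta)H^{3/2}\le2$, so $\delta=\Delta/64$ satisfies \eqref{eq:cond}. The choice $\delta=10^5\Delta$ satisfies \eqref{eq:bad} if $\delta\le H^{-1/2}$. If $\delta>H^{-1/2}$, the left side of \eqref{eq:bad} is at least $\sqrt H\ge10^5$.
\end{proof}

The upper and lower bounds follow the same feedback loop. Informally, an error of size $B$ produces disagreement of order $\delta\sqrt H\,B$. Disagreement $D$ lowers the average value by order $(\theta+\delta)D$ per backup, and these losses add up over $H$ backups. The product of the two factors is the left side of \eqref{eq:cond}.

\section{Discussion and Future Work}

\citet{liang} introduce $\kappa<1$ to offset the remaining bias of a finite ensemble. Our results identify a cost of that choice: the tolerated skew drops from order $H^{-3/4}$ to order $H^{-3/2}$. Taking $\kappa$ larger than one does not improve the exponent.

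These are worst-case statements, and we report no experiments. The constants are far from optimized. The counterexample chooses the order of updates adversarially, and the threshold under a stationary sampling distribution may be larger. We do not know whether the factor $\Lambda^2$ in Theorem~\ref{thm:finite} is necessary. That theorem also does not reach the minimax order $H^3/\epsilon^2$, which other algorithms attain \citep{azar,wainwright}. Function approximation remains open.

\appendix

\section{Convergence under Bounded Skew}

After proving Lemma~\ref{lem:target}, we show on a single sample path that the error shrinks by a fixed factor whenever the averaged noise is small. Theorems~\ref{thm:as} and~\ref{thm:finite} then differ only in how the noise is bounded. Subtracting an averaged noise process and shrinking the error in stages are devices of \citet{tsitsiklis}. The quadratic potential that controls disagreement is inspired by the total variance argument of \citet{azar}.

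\subsection{Properties of the Targets}\label{app:target}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
(i) Let $w=w^*/\kappa$. If $w<\infty$, take the maximizer $\pi$ in \eqref{eq:mm} for $Q^i$ and $c=w\,\mathrm{KL}(\pi\|\pi_0)$. If $w=\infty$, take $\pi=\pi_0$ and $c=0$. Subtracting gives $V^i-V^j\le\pi\cdot(Q^i-Q^j)$, and the lower bound follows by exchanging $i$ and $j$.

(ii) We have $\bar V=G(w^*/\kappa)$. This is at least $G(w^*)$ if $\kappa\ge1$ or $w^*=\infty$. Otherwise convexity gives $G(w^*)\le\kappa G(w^*/\kappa)+(1-\kappa)G(0)$, that is,
\[
\bar V\ge G(w^*)-\theta\big(G(0)-G(w^*)\big).
\]
Finally, $G(0)-G(w^*)=\frac1K\sum_i(\max_aQ^i-\max_a\bar Q)\le\max_{i,j}\|Q^i-Q^j\|$.

(iii) Along a convergent sequence of ensembles, every limit point of the roots in the compact set $[0,\infty]$ is a root for the limiting ensemble. All such roots give the same values, so the claim follows from the joint continuity of $\mm$.
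\end{proof}

\subsection{One Stage of Contraction}

Define the errors $e^i_t=Q^*-Q^i_t$ and $v^i_t=V^*-V^i_t$, and let $E_t=\max_i\max\{\|e^i_t\|,\|v^i_t\|\}$. Without a superscript, $e_t(x)$ and $v_t(s)$ denote vectors in $\R^K$. The noise at step $t$ is
\[
M^i_t(x)=Q^i_{t+1}(x)-Q^i_t(x)-\rho^i_t(x)\big(r(x)+\gamma P_xV^i_{\tau_t}-Q^i_t(x)\big).
\]
The \emph{averaged noise started at} $t_0$ is defined entrywise by
\begin{equation}\label{eq:W}
W_{t_0}=0,\qquad W_{t+1}=(1-\rho_t)W_t+M_t .
\end{equation}

\begin{lemma}\label{lem:stage}
Assume \eqref{eq:cond}. Let $k\ge0$, $B>0$ and $T\le\infty$. Suppose that for $T_k\le t\le T$ the skew is at most $\delta$, all $\rho^i_t(x)\le1/4$, and $E_t\le B$. Let $W$ be started at $T_{k+1}$, and suppose that some $\varphi:S\to[0,B/(32\Lambda)]$ satisfies
\begin{equation}\label{eq:phi}
3|W^i_t(x)|+\gamma P_x\varphi\le\varphi(s)\qquad\text{for all $i$, all $x=(s,a)$ and all }T_{k+1}\le t\le T.
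\end{equation}
Then $E_t\le7B/8$ for $T_{k+2\ell+2}\le t\le T$.
\end{lemma}

\begin{proof}
All times below are at most $T$. For $t\ge T_{k+1}$ put $f_t=e_t+W_t$ and $y^i_t(x)=\gamma P_xv^i_{\tau_t}$. Then
\[
f^i_{t+1}(x)=(1-\rho^i_t(x))f^i_t(x)+\rho^i_t(x)y^i_t(x).
\]
Hence $e_t(x)$, $v_t(s)$, $y_t(x)$ and $f_t(x)$ all lie in $[-B,B]^K$. Put $\omega=B/(16\Lambda)$. The skew bound gives $|\rho^i_t-\rho^j_t|\le\delta\rho^j_t$, and averaging over $j$ gives $|\rho^i_t-\bar\rho_t|\le\delta\bar\rho_t$. Condition \eqref{eq:cond} gives $\delta\le1$ and
\begin{equation}\label{eq:small}
\delta\sqrt H\Lambda=\delta\sqrt H+\delta(\theta+2\delta)H^{3/2}\le\tfrac1{\sqrt{32}}+\tfrac1{16}<\tfrac14 .
\end{equation}

\emph{Step 1: a comparison principle.}
Let $\Phi$ be convex and $3$-Lipschitz on $[-B,B]^K$, with $\Phi(0)=0$. Let $\tilde\rho$ be one of the sequences $\rho^1,\dots,\rho^K,\bar\rho$. Suppose that for some $m\ge k+1$ and $b_1,b_2\ge0$, and for all $s$, $x$ and $t\ge T_m$,
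\begin{align}
\Phi(v_t(s))&\le\max_a\Phi(e_t(s,a))+b_1,\label{eq:A}\\
\Phi(f_{t+1}(x))&\le(1-\tilde\rho_t(x))\Phi(f_t(x))+\tilde\rho_t(x)\big(\Phi(y_t(x))+b_2\big).\label{eq:B}
\end{align}
We claim that, for $t\ge T_{m+\ell}$,
\begin{equation}\label{eq:C}
\Phi(e_t(x)),\ \Phi(f_t(x)),\ \Phi(v_t(s))\ \le\ H(b_1+b_2)+\omega .
\end{equation}

Let $u_t(x)=\Phi(f_t(x))-\gamma P_x\varphi$ and $U_t=\max_xu_t(x)$. By \eqref{eq:phi} and \eqref{eq:A}, for $t\ge T_m$,
\begin{equation}\label{eq:U}
\Phi(f_t(s,a)),\ \Phi(e_t(s,a))\le U_t+\varphi(s),\qquad \Phi(v_t(s))\le U_t+\varphi(s)+b_1 .
\end{equation}
Convexity and $\Phi(0)=0$ give $\Phi(y_t(x))\le\gamma P_x\Phi(v_{\tau_t})$. So whenever $\tau_t\ge T_m$,
\[
u_{t+1}(x)\le(1-\tilde\rho_t(x))u_t(x)+\tilde\rho_t(x)\big(\gamma U_{\tau_t}+\gamma b_1+b_2\big).
\]
Put $u^*=H(\gamma b_1+b_2)$. Suppose that $U_t\le u^*+h$ for all $t\ge T_n$, where $n\ge m$ and $h\ge0$. From the first time that $\tau_t\ge T_n$, the last bracket is at most $u^*+\gamma h$. Between that time and $T_{n+1}$, the product of the factors $1-\tilde\rho_t(x)$ is at most $1/e$. Thus, for $t\ge T_{n+1}$,
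\[
U_t\le u^*+\gamma h+(1-\gamma)h/e\le u^*+he^{-1/(2H)} .
\]
We may start with $n=m$ and $h=3B$. After $\ell$ sweeps, $U_t\le u^*+B/(32\Lambda)$. Since $u^*+b_1=H(b_1+b_2)$, \eqref{eq:U} gives \eqref{eq:C}.

\emph{Step 2: overestimation.}
Take $\Phi(z)=-z^i$ and $\tilde\rho=\rho^i$. Inequality \eqref{eq:A} holds with $b_1=0$ because $V^i\le\max_aQ^i$, and \eqref{eq:B} is an equality with $b_2=0$. Hence $e^i_t\ge-\omega$ and $v^i_t\ge-\omega$ for $t\ge T_{k+1+\ell}$.

\emph{Step 3: disagreement.}
Fix $i\ne j$. Let $\lambda=1/(4\Lambda B)$, $\tilde\rho=\rho^j$ and
\[
\Phi(z)=z^j-z^i+\lambda\big((B-z^i)^2-B^2\big).
\]
On the cube, $|\partial_i\Phi|\le1+4\lambda B\le2$, so $\Phi$ is $3$-Lipschitz.

Take $\pi$ and $c$ from Lemma~\ref{lem:target}(i) for member $i$ at state $s$. Put $c'=c+V^*(s)-\pi\cdot Q^*(s,\cdot)\ge0$. Then $v^i=\pi\cdot e^i+c'$ and $v^j\le\pi\cdot e^j+c'$. It follows that
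\[
v^j-v^i\le\pi\cdot(e^j-e^i),\qquad 0\le B-v^i\le\pi\cdot(B-e^i).
\]
Jensen's inequality now gives \eqref{eq:A} with $b_1=0$.

For \eqref{eq:B}, omit $x$ and write $R=y^i_t-f^i_t$. Since $\Phi$ is quadratic, we have exactly
\[
\Phi(f_{t+1})-(1-\rho^j_t)\Phi(f_t)-\rho^j_t\Phi(y_t)
=(\rho^i_t-\rho^j_t)\,\partial_i\Phi(f_t)\,R-\lambda\big(\rho^j_t-(\rho^i_t)^2\big)R^2 .
\]
From $\rho^i_t\le1/4$ and $\rho^i_t\le2\rho^j_t$ we get $(\rho^i_t)^2\le\rho^j_t/2$. The right side is therefore at most
\[
\rho^j_t\big(2\delta|R|-\lambda R^2/2\big)\le\rho^j_t\cdot2\delta^2/\lambda ,
\]
and \eqref{eq:B} holds with $b_2=2\delta^2/\lambda$.

Note that $z^j-z^i\le\Phi(z)+\lambda B^2$. By \eqref{eq:C} and \eqref{eq:small}, for $t\ge T_{k+1+\ell}$ any two coordinates of $e_t(x)$, of $f_t(x)$ or of $v_t(s)$ differ by at most
\[
D:=\lambda B^2+\frac{2H\delta^2}{\lambda}+\omega=\frac B\Lambda\Big(\frac14+8H\delta^2\Lambda^2+\frac1{16}\Big)\le\frac{13B}{16\Lambda}.
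\]
The same holds for $y_t(x)$ when $t\ge T_{k+2+\ell}$.

\emph{Step 4: underestimation.}
Take $\Phi(z)=\bar z$, $\tilde\rho=\bar\rho$ and $m=k+2+\ell$. Lemma~\ref{lem:target}(ii) gives \eqref{eq:A} with $b_1=\theta D$. With $R^i=y^i_t-f^i_t$,
\[
\bar f_{t+1}=(1-\bar\rho_t)\bar f_t+\bar\rho_t\bar y_t+\frac1K\sum_i(\rho^i_t-\bar\rho_t)(R^i-\bar R).
\]
Since $|R^i-\bar R|\le2D$, \eqref{eq:B} holds with $b_2=2\delta D$. Each coordinate exceeds the average by at most $D$. So for $t\ge T_{k+2\ell+2}$,
\[
e^i_t(x),\ v^i_t(s)\le H(\theta+2\delta)D+\omega+D=\Lambda D+\omega\le\tfrac78B .
\]
Together with Step 2, this proves the lemma.
\end{proof}

\subsection{The Asymptotic Result}\label{app:as}

We use two standard facts about $\F_{t+1}$-measurable variables $X_t$. If $X_t\in[0,1]$, then $\sum_tX_t$ and $\sum_t\E[X_t\mid\F_t]$ almost surely converge or diverge together. If $\E[X_t\mid\F_t]=0$ and $\sum_t\E[X_t^2\mid\F_t]<\infty$ almost surely, then $\sum_tX_t$ converges almost surely.

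We also use a pathwise bound. Any recursion of the form \eqref{eq:W} with coefficients $\rho_t\in[0,1]$ satisfies
\begin{equation}\label{eq:parts}
\sup_{t\ge t_0}|W_t|\le2\sup_{t\ge t_0}|\Sigma_t|,\qquad\text{where}\quad\Sigma_t=\sum_{n=t_0}^{t-1}M_n .
\end{equation}
Indeed, $\Sigma_{t+1}-W_{t+1}=(1-\rho_t)(\Sigma_t-W_t)+\rho_t\Sigma_t$.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
All statements hold almost surely, and we omit $i$ and $x$. By the first fact, $\sum_t\rho_t=\infty$ and $\sum_t\E[\alpha_t^2\mid\F_t]<\infty$. Thus every $T_k$ is finite and $\rho_t\to0$.

We first show that the iterates are bounded. Let $\hat r_t=\E[r_t\mid\F_t]$, $N_0=0$ and $N_{t+1}=(1-\alpha_t)N_t+\alpha_t(r_t-\hat r_t)$. The series $\sum_t\alpha_t(r_t-\hat r_t)$ converges by the second fact. By \eqref{eq:parts}, some finite random $R$ bounds all $|N_t|$ and $|\hat r_t|$. Each entry of $Q_{t+1}-N_{t+1}$ is a convex combination of its previous value and $\hat r_t+\gamma V_{\tau_t}(s_t)$. Since $\|V^i\|\le\|Q^i\|$, induction gives $\|Q_t-N_t\|\le\max\{\|Q_0\|,2HR\}$.

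The sampling model now gives $M_t=M'_t+\rho_t\epsilon_t$, where $\epsilon_t\to0$, $\E[M'_t\mid\F_t]=0$ and $\sum_t\E[(M'_t)^2\mid\F_t]<\infty$. So $\sum_tM'_t$ converges. The terms $\rho_t\epsilon_t$ contribute at most $\sup_{t\ge t_0}|\epsilon_t|$ to the averaged noise started at $t_0$. By \eqref{eq:parts}, the supremum over $t\ge t_0$ of that averaged noise tends to zero as $t_0\to\infty$.

Let $E=\limsup_tE_t<\infty$ and suppose that $E>0$. For large $k$, Lemma~\ref{lem:stage} applies with $B=1.1E$, $T=\infty$ and the constant function $\varphi=B/(32\Lambda)$. It gives $E\le\frac78\cdot1.1E<E$, a contradiction.
\end{proof}

\subsection{The Finite-Time Result}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
All entries stay in $[0,H]$, so $E_t\le H$. Also $\rho^i_t(x)\le\eta\le1/4$. Put $B_n=(7/8)^nH$ and $\zeta=\sqrt{\eta L}=10^{-3}\epsilon/(\Lambda H^{3/2})$. Let $\sigma^2(x)$ be the variance of $r'+\gamma V^*(s')$ for a transition $(r',s')$ from $x$.

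\emph{Concentration.}
Fix $i$, $x$ and integers $t_0,n\in[0,T]$. Let $\widetilde W$ follow \eqref{eq:W} with $M_t$ replaced by $\widetilde M_t=M_t\mathbf 1\{E_t\le B_n,\,E_{\tau_t}\le B_n\}$. The indicator is $\F_t$-measurable and the samples are fresh, so $\E[\widetilde M_t\mid\F_t]=0$. Also $|\widetilde M_t|\le2\eta H$. The sampled temporal difference equals
\[
\big(r'+\gamma V^*(s')-Q^*(x)\big)-\gamma v^i_{\tau_t}(s')+e^i_t(x).
\]
Using $\alpha_t^2\le\eta\alpha_t$, we get $\E[\widetilde M_t^2\mid\F_t]\le\eta\rho_t(\sigma(x)+2B_n)^2$. Set
\[
\xi_n(x)=2\zeta(\sigma(x)+2B_n)+4\zeta^2H,\qquad\lambda=\pm2L/\xi_n(x).
\]
Then $|\lambda\widetilde M_t|\le1$ and $\lambda^2\E[\widetilde M_t^2\mid\F_t]\le\rho_tL$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E\big[e^{\lambda\widetilde W_{t+1}}\mid\F_t\big]\le e^{(1-\rho_t)\lambda\widetilde W_t+\rho_tL}\le e^{\lambda\widetilde W_t}+e^L .
\]
Hence $\E e^{\lambda\widetilde W_t}\le(T+1)e^L$ for $t\le T$. Markov's inequality gives $\Pr(|\widetilde W_t|>\xi_n(x))\le2(T+1)e^{-L}$. By a union bound, with probability at least $1-\chi$ we have $|\widetilde W_t|\le\xi_n(x)$ for all $i$, $x$, $t_0$, $n$ and $t\le T$. We work on this event.

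\emph{Choice of $\varphi$.}
We use a variant of the variance certificate of \citet{peng}. Let $g=H-V^*\in[0,H]$. For a transition from $x=(s,a)$, let
\[
Y=H-r'-\gamma V^*(s')=(1-\gamma)H(1-r')+\gamma g(s').
\]
By convexity $Y^2\le H+\gamma g(s')^2$, and $\E Y=H-Q^*(x)\ge g(s)$. Thus $\sigma^2(x)\le H+\gamma P_x(g^2)-g(s)^2$. The function $\psi=2H^2-g^2\in[0,2H^2]$ therefore satisfies $\sigma^2(x)+\gamma P_x\psi\le\psi(s)$.

Let $\xi'=3\zeta\sqrt H+12\zeta B_n+12\zeta^2H$ and $\varphi=3\zeta\psi/\sqrt H+H\xi'$. From $2\sigma\le\sqrt H+\sigma^2/\sqrt H$ we get $3\xi_n(x)\le3\zeta\sigma^2(x)/\sqrt H+\xi'$, and so
\[
3\xi_n(x)+\gamma P_x\varphi\le\varphi(s).
\]
If $B_n\ge\epsilon$, then using $\epsilon\le\sqrt H$,
\[
0\le\varphi\le9\zeta H^{3/2}+12\zeta HB_n+12\zeta^2H^2\le\frac{(9+12+1)B_n}{1000\Lambda}\le\frac{B_n}{32\Lambda}.
\]

\emph{Induction.}
Let $k_n=n(2\ell+2)$. Suppose that $B_n\ge\epsilon$ and $E_t\le B_n$ for $T_{k_n}\le t\le T$. We claim that $E_t\le B_{n+1}$ for $T_{k_{n+1}}\le t\le T$. This is vacuous if $T_{k_n+1}>T$. Otherwise $n\le T$, and the process $\widetilde W$ with $t_0=T_{k_n+1}$ equals the averaged noise $W$, because all its indicators equal one. Lemma~\ref{lem:stage} then proves the claim. Since $B_n\le He^{-n/8}$, the error is at most $\epsilon$ after $\lceil8\log(H/\epsilon)\rceil$ stages.
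\end{proof}

\section{Oscillation under Larger Skew}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}. We build a ring of states. An error of size one travels along a chain, where unequal rates turn it into disagreement. A sequence of gates turns the disagreement into a larger error, and a final state clips that error back to its original size. We first analyze an idealized cycle, then show that it is stable, and finally realize it with small steps.

\subsection{The MDP and the Cycle}

The fast members form a fraction $p=\lfloor K/2\rfloor/K$ of the ensemble. With $q=1-p$, we have $pq\ge2/9$. Members of the same group will always be equal, so each entry or value is a pair $z=(z^{\rm fast},z^{\rm slow})$. Define its mean $m(z)=pz^{\rm fast}+qz^{\rm slow}$ and its spread $d(z)=z^{\rm slow}-z^{\rm fast}$. Identifying numbers with constant pairs, we have $z=m(z)+d(z)(-q,p)$. Two cases of \eqref{eq:root} will be used repeatedly:
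\begin{itemize}
\item[(T)] If all actions have the same mean, then $w^*=\infty$ is a root, and each member's value is its average over actions.
\item[(G)] If one action is greedy for both groups, then $w^*=0$ is a root, and each member's value is its maximum.
\end{itemize}

Let $n=\lfloor H\rfloor-1$ and $N=\lceil H\rceil$, and note that $\gamma\ge3/4$. The table lists the next state and reward of each action, where $h_0$ stands for $u_n$.
\[
\begin{array}{l|lll}
\text{state}&\text{action }0&\text{action }1&\text{action }2\\\hline
o&(o,0)&(o,0)&(o,0)\\
b&(g_{N+1},0)&(g_{N+1},0)&(g_{N+1},0)\\
u_0&(b,0)&(b,0)&(b,0)\\
u_k\ (1\le k\le n)&(u_{k-1},0)&(u_{k-1},0)&(u_{k-1},0)\\
g_k\ (1\le k\le N)&(h_{k-1},0)&(u_n,\,m_k-m_1)&(u_n,\,m_k-m_1)\\
h_k\ (1\le k\le N)&(g_k,0)&(u_0,\,\gamma m_k)&(u_0,\,\gamma m_k-C_k)\\
g_{N+1}&(h_N,0)&(o,\,-\gamma^{-2})&(o,\,-\gamma^{-2})
\end{array}
\]
The numbers $m_k\le m_1\le0$ and $C_k\ge0$ are chosen recursively below. All rewards are then nonpositive, and $V^*=0$.

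Let $\mathcal X$ be the compact set of ensembles with the following properties. Members of a group are equal, all entries lie in $[-H\|r\|,0]$, and the entries at $o$ vanish. At each of $b,u_0,\dots,u_n$, the three entries of a member coincide, and hence equal its value. The three actions at these states are always updated together, so all our updates preserve $\mathcal X$.

To \emph{copy} a set of pairs is to replace their entries by their targets $r+\gamma V(s')$. To \emph{run} it for time $\sigma$ is to let its entries follow $\dot Q=c\,(r+\gamma V(s')-Q)$ for that time, with $c=1+\delta$ for fast members and $c=1$ for slow ones. Other entries stay fixed. An operation on a state acts on all three of its pairs. The \emph{ideal cycle} is:
\begin{enumerate}
\item Copy $o,u_1,\dots,u_n,g_1,h_1,\dots,g_N,h_N,g_{N+1}$, in this order.
\item Copy $u_0$, then $b$.
\item Run $u_1,\dots,u_n$ together for time $n$.
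\item Copy $(g_1,0)$. Then, for $k=1,\dots,N$:
\begin{enumerate}
\item copy $(g_k,1)$ and $(g_k,2)$, then $(h_k,0)$, then $(g_{k+1},0)$;
\item only if $\theta<\delta_0$: copy $(h_k,1)$ and $(h_k,2)$, then run $(g_{k+1},0)$ for time $1$.
\end{enumerate}
\item Copy $u_0$, then $b$.
\end{enumerate}
By Lemma~\ref{lem:target}(iii), each operation is continuous on $\mathcal X$. The outcome of the cycle depends only on the starting values $\mathsf u=V(u_0)$ and $\mathsf b=V(b)$.

\subsection{A Periodic Orbit}

\begin{lemma}\label{lem:orbit}
The numbers $m_k$ and $C_k$ can be chosen so that, starting from $(\mathsf u,\mathsf b)=(0,-1/\gamma)$, both coordinates of $Q(g_{N+1},0)$ are at most $-2$ after step 4.
\end{lemma}

\begin{proof}
For any nonpositive rewards, step 1 sets each copied entry to its reward and each corresponding value to zero. Step 2 gives $V(u_0)=-1$ and $V(b)=0$.

\emph{The chain.}
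Let $F_k$ be the distribution function of a sum of $k$ independent unit exponentials, so that $F_k'=F_{k-1}-F_k$. Solving the linear system in step 3 gives
\[
V(u_n)=-\gamma^n\big(F_n((1+\delta)n),\,F_n(n)\big).
\]
Let $D\le1$ be its spread. We have $H/2\le n\le H-1$, and hence $\gamma^n\ge1/e$. Stirling's bound gives $F_n'(n)=n^ne^{-n}/n!\ge1/(e\sqrt n)$. For $0\le z\le\delta_0$,
\[
F_n'((1+z)n)=F_n'(n)(1+z)^{n-1}e^{-nz}\ge F_n'(n)\frac{e^{-nz^2/2}}{1+z}\ge\frac1{2e^{3/2}\sqrt n}.
\]
Integrating over $[n,(1+\delta_0)n]$ yields
\begin{equation}\label{eq:D}
D\ge\frac{\delta_0\sqrt n}{2e^{5/2}}\ge\frac{\delta_0\sqrt H}{35}.
\end{equation}

\emph{The gates.}
Let $z_1=\gamma V(u_n)$, and let $z_{k+1}$ be the entry $Q(g_{k+1},0)$ after iteration $k$ of step 4. Define $m_k=m(z_k)$. This is not circular, since $z_k$ depends only on the $m_j$ and $C_j$ with $j<k$. We show by induction that
\begin{equation}\label{eq:gain}
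0\le d(z_{k+1})\le D,\qquad m_{k+1}\le\gamma^2m_k-\max\{\theta,\delta_0\}D/96,
\end{equation}
starting from $d(z_1)=\gamma D$.

In step 4(a), the entries at $g_k$ become $z_k$ and two copies of $z_1+m_k-m_1$. All have mean $m_k$. By (T), $V(g_k)$ has mean $m_k$ and spread $\frac13d(z_k)+\frac23\gamma D$. After $(h_k,0)$ is copied, the entries at $h_k$ are
\[
\gamma m_k+d\,(-q,p),\qquad\gamma m_k,\qquad\gamma m_k-C_k,\qquad\text{with}\quad\tfrac23\gamma^2D\le d\le\gamma D .
\]
In particular, $\gamma pqd\ge\frac29\cdot\frac23\cdot(\frac34)^3D=D/16$.

\emph{Case $\theta\ge\delta_0$.}
Here $1/\kappa=1+\theta$. Subtract $\gamma m_k$ from the entries at $h_k$, so that \eqref{eq:root} reads $G(w^*)=0$ and $G(0)=pqd$. As $C_k\to\infty$, $G$ converges locally uniformly on $(0,\infty)$ to
\[
G_\infty(w)=G_2(w)-w\log\tfrac32,
\]
where $G_2$ is the nonincreasing function defined by the first two actions with a uniform prior. The function $G_\infty$ decreases strictly from $pqd$ to $-\infty$, and $G_\infty(w)\ge pqd-w\log3$. Its root therefore satisfies $w_\infty\ge pqd/\log3$, and $w^*\to w_\infty$. Moreover,
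\[
G_\infty(w_\infty/\kappa)\le-\theta w_\infty\log\tfrac32<-\theta pqd/3 .
\]
Fix $C_k$ so large that $G(w^*/\kappa)\le-\theta pqd/3$. Then $z_{k+1}=\gamma V(h_k)$ has mean at most $\gamma^2m_k-\theta D/48$. Its spread lies in $[0,\gamma d]$ by Lemma~\ref{lem:target}(i).

\emph{Case $\theta<\delta_0$.}
Take $C_k=0$. By (T), step 4(a) sets $Q(g_{k+1},0)$ to $\gamma^2m_k+\frac13\gamma d\,(-q,p)$. Step 4(b) lowers actions 1 and 2 at $h_k$ to $\gamma m_k-\gamma$. Since $qd<\gamma$, (G) applies, and the target of $(g_{k+1},0)$ becomes $\gamma^2m_k+\gamma d\,(-q,p)$. The run gives
\[
z_{k+1}=\gamma^2m_k+\gamma d\,\Big(-q\big(1-\tfrac23e^{-1-\delta}\big),\ p\big(1-\tfrac23e^{-1}\big)\Big).
\]
Its spread lies in $[0,\gamma d]$. Since $\delta_0\le1/2$, we have $e^{-1}-e^{-1-\delta}\ge\delta_0/4$, and so
\[
m_{k+1}=\gamma^2m_k-\tfrac23\gamma pqd\,(e^{-1}-e^{-1-\delta})\le\gamma^2m_k-\delta_0D/96 .
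\]
This proves \eqref{eq:gain} in both cases.

By \eqref{eq:bad} and \eqref{eq:D},
\[
\frac{\max\{\theta,\delta_0\}D}{96}\ge\frac{\delta_0(\delta_0+\theta)\sqrt H}{6720}\ge\frac8H\ge4(1-\gamma^2).
\]
Hence $m_{k+1}+4\le\gamma^{2k}(m_1+4)$, where $m_1\in[-1,0]$. This gives $m_k\le m_1$ for all $k$, so the rewards are indeed nonpositive. It also gives $m_{N+1}\le-4+4e^{-2}<-3$. The spread of $z_{N+1}$ is at most one, so both coordinates are at most $-2$.
\end{proof}

Since $-2<-\gamma^{-2}$, both groups strictly prefer action 1 to action 0 at $g_{N+1}$ after step 4. By (G), $V(g_{N+1})=-\gamma^{-2}$. Step 5 then restores $(\mathsf u,\mathsf b)=(0,-1/\gamma)$.

\subsection{Stability and Small Steps}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For small $\epsilon>0$, let
\[
\Omega=\big\{Q\in\mathcal X:\ \|\mathsf u\|\le\epsilon,\ \ |d(\mathsf u)|\le\epsilon^2,\ \ \|\mathsf b+1/\gamma\|\le\epsilon\big\}.
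\]
Apply the ideal cycle to a point of $\Omega$, and call the result $(\mathsf u',\mathsf b')$.

After step 1, actions 1 and 2 at $g_{N+1}$ hold exactly $-\gamma^{-2}$. By Lemma~\ref{lem:orbit} and continuity, for small $\epsilon$ both groups still prefer them after step 4. Thus $\mathsf b'=-1/\gamma$ exactly.

The pair $\mathsf u'$ is $\gamma^2$ times the value of $g_{N+1}$ after step 1. By Lemma~\ref{lem:target}(i), every entry and value computed in that step has spread at most $\epsilon^2$ in absolute value. By Lemma~\ref{lem:target}(ii), the mean value falls by at most $\theta\epsilon^2$ at each state on the action-0 path that links $u_0$ to $g_{N+1}$. All values are nonpositive. So for small $\epsilon$,
\[
\|\mathsf u'\|\le\gamma^2\big(\epsilon+(|S|\theta+1)\epsilon^2\big)\le\gamma\epsilon,\qquad|d(\mathsf u')|\le\gamma^2\epsilon^2 .
\]
It follows also that $\|V(b)\|\le\epsilon$ after step 2.

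Fix such an $\epsilon\le1/8$. The ideal cycle satisfies the three inequalities defining $\Omega$ with uniform slack. Hence every self-map of $\mathcal X$ that is uniformly close enough to it also maps $\Omega$ into $\Omega$.

It remains to approximate the operations. In each copy, the targets do not depend on the entries being copied, except at $o$, where nothing changes. A copy is therefore the uniform limit on $\mathcal X$ of runs of increasing duration. Each run solves a linear differential equation with constant, bounded forcing. A run of duration $\sigma$ is thus the uniform limit, as $J\to\infty$, of $J$ updates \eqref{eq:update} with slow rate $\sigma/J$ and fast rate $(1+\delta)\sigma/J$. The cycle is a finite composition of uniformly continuous maps on $\mathcal X$, so uniform approximation of its operations gives uniform approximation of the cycle and of its initial segments.

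We can therefore fix the durations and an integer $J_0$ such that, for every $J\ge J_0$, the discretized cycle has all rates at most one, maps $\Omega$ into $\Omega$, and has $\|V(b)\|\le2\epsilon$ after step 2. Start all members at the table that equals $-1/\gamma$ at $b$ and zero elsewhere, and use $J=J_0j^2$ in the $j$th cycle.

Every pair is updated in every cycle. The $j$th cycle adds a fixed positive amount to $\sum_t\alpha_t(x)$ and $O(j^{-2})$ to $\sum_t\alpha_t(x)^2$, so the rates satisfy both summability conditions. Yet for every member $i$, the entry $Q^i_t(b,0)$ is at least $-1/4$ after step 2 of every cycle and at most $-7/8$ at the end of every cycle. No member converges.
\end{proof}

\end{document}
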